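# Shuffling in Sparse Secret Sharing: A Sharp Threshold for Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse secret sharing encodes a private matrix $\mathbf A$ into sparse shares $\mathbf A+\alpha_i\mathbf R$, at the price of leaking information. For matrices with correlated entries, Bitar, Egger, Wachter-Zeh and Xhemrishi proposed to secretly permute the rows and columns, and left the resulting privacy open. We determine it to first order for a fixed field, a fixed number of non-colluding workers, and arbitrary $n\times n$ matrices with at most $\Delta$ non-zero entries per row and column, where $n$ and $\Delta$ are large enough. Let the shares have expected density $\delta\gg\Delta/n$, bounded away from that of a uniform matrix. The optimal leakage is then the positive part of $n\Delta D(\delta)-2n\ln n$, for an explicit function $D$ and up to an arbitrarily small relative error in each term. When the first term is below the second by a constant factor, the leakage can be made exactly zero. This needs $o(n)$ additional rows and, with exponentially small probability, a decoy task. Sparsity and perfect privacy are therefore compatible in this model up to a sharp threshold on $\Delta$, of order $\ln n$ for constant $\delta$. The results extend to the multiplication of two private matrices. We prove that the perfectly private encoder exists, but do not show that it is efficient.

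**Index Terms.** Sparse secret sharing, random permutations, perfect privacy, private matrix multiplication.

## I. Introduction

A main node that offloads a matrix product to untrusted workers can hide its inputs by secret sharing. Classical shares are uniformly distributed, so the workers handle dense matrices even when the inputs are sparse. Bitar, Egger, Wachter-Zeh and Xhemrishi [1] keep the shares sparse by drawing the pad dependently on the input. They show that such shares must leak, and they optimize the leakage for matrices with i.i.d. entries.

For correlated entries, [1, Sec. VIII] adds one step: the main node permutes the rows and columns and keeps the permutations secret. This removes visible structure. No information-theoretic guarantee is given for it, and its analysis is posed as a research direction.

We ask how far this step can improve the trade-off. The permutations cannot remove more leakage than their own entropy. We show that, to first order, they remove that much. If their entropy exceeds the leakage, a small correction removes the leakage altogether.

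*Related work:* The schemes of [1] were developed in [2]–[4]. Sparse pads are combined with low-weight codes in [5], and low-rank masks are analyzed in [6]. All these schemes accept some leakage. Shuffling as a source of privacy goes back at least to the split-and-mix protocol of [7].

A natural benchmark comes from universal graphs. For fixed $\Delta$, Alon and Capalbo [8] construct a graph with $O(n^{2-2/\Delta})$ edges that contains every $n$-vertex graph of maximum degree $\Delta$, and this order is optimal. Embedding the input in such a fixed pattern and padding the pattern uniformly is perfectly private. With $N$ workers and large $\Delta$, we improve the exponent $2/\Delta$ to nearly $2N/((N-1)\Delta)$.

A shuffled share is a random graph with a planted subgraph. Detection in such models is studied in [9], [10], and recovery thresholds in [11], [12]. Our leakage bound uses the truncated second moment method familiar from this area, e.g., [13]. That method does not give perfect privacy, and in our regime the planted graph can even be detected by counting edges. We need instead a coupling whose failure probability is far below the inverse of the number of inputs. One step towards it adapts Talagrand's argument for lower tails of partition functions [14].

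*Contributions:* We consider non-colluding workers, a fixed field, and square matrices with at most $\Delta$ non-zero entries per row and column, for large enough $\Delta$ and $n$. We prove a lower bound on the leakage of shuffled shares $\mathbf A+\alpha_i\mathbf R$ for every distribution of the pad and the permutations. For densities $\delta\gg\Delta/n$, we match it to first order, with no assumption on the correlation of the entries. Our main result is a scheme with zero leakage and zero error that reaches the threshold set by the lower bound.

*Organization:* Sections II and III give the notation and the problem. Section IV contains the lower bound and summarizes the results. Section V analyzes shuffling, and Section VI achieves perfect privacy. Section VII treats matrix multiplication, and Section VIII concludes. Longer proofs are in the Appendix.

## II. Notation

Matrices are bold, and $\mathrm{nnz}(\mathbf X)$ is the number of non-zero entries of $\mathbf X$. Logarithms are natural, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $(x)_+=\max\{x,0\}$. The distribution $Q_\delta$ on $\mathbb F_q$ gives mass $1-\delta$ to zero and mass $b=\delta/(q-1)$ to each other element. For a set $\mathcal S$ of matrices, $\mathcal S^{+r}$ is the set of matrices that differ from some member of $\mathcal S$ in at most $r$ rows.

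We regard rows and columns as vertices and matrix positions as edges. For a set $H$ of positions, $v(H)$ is the number of vertices it touches. Components of $H$ always contain an edge.

## III. Problem Formulation

Fix $N\ge2$ workers, a field size $q>N$, distinct non-zero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$, and $h\in\{1,2\}$. The input $\mathbf M\in\mathbb F_q^{hn\times n}$ is a stack of $h$ square blocks. To share one matrix we take $\mathbf M=\mathbf A$. To multiply two matrices we stack $\mathbf A$ and $\mathbf B^{\mathsf T}$. Let $\mathcal M_\Delta$ be the set of inputs in which each block has at most $\Delta$ non-zero entries per row and per column, where $\Delta\le n$.

**Definition 1 (Shuffled scheme).** The main node draws a pad $\mathbf R$, which defines the shares $\mathbf Y_i=\mathbf M+\alpha_i\mathbf R$. Worker $i$ receives a list $W_i$ of one or two *tasks*. A task is a stack of $h$ blocks of size $n'\times n$, where $n\le n'\le2n$.

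The main node keeps a secret key $K_i$. The key specifies one task, an ordered list of $n$ distinct rows in each of its blocks, and one permutation of the columns. Applying $K_i$ to $W_i$ must always give $\mathbf Y_i$. Otherwise, the joint distribution of pad, tasks and keys may depend on $\mathbf M$ arbitrarily.

The scheme is *plain* if there is always one task and $n'=n$.

The procedure of [1, Sec. VIII] is a plain scheme. As in that procedure, the main node uses its keys to decode, and any two workers suffice to recover $\mathbf M$.

**Definition 2 (Density and leakage).** A scheme has *density* at most $\delta$ if $\mathbb E\,\mathrm{nnz}(W_i)\le\delta hn^2$ for all $i$ and all $\mathbf M\in\mathcal M_\Delta$. Its *leakage* is the supremum of $\max_i I(\mathbf M;W_i)$ over all distributions on $\mathcal M_\Delta$. It is *perfectly private* if its leakage is zero.

Density is measured against the size of the input, so appending zeros does not reduce it. For plain schemes, it is one minus the sparsity level of [1].

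## IV. System Model and Main Results

### A. Workers and Parameters

The workers are honest but curious and do not collude. We fix $\delta_0<1-1/q$ and consider densities $0<\delta\le\delta_0$. Constants may depend on $N,q,h,\delta_0$. They never depend on $n$, $\Delta$, $\delta$ or the input.

### B. Leakage per Non-Zero Entry

Define
$$
D=D(\delta)=-\ln\Big(N(1-\delta)^{1/N}b^{1-1/N}+(q-N)b\Big) \tag{1}
$$
and the distribution
$$
P(u)=e^{D}\prod_{i=1}^N Q_\delta(1+\alpha_iu)^{1/N},\qquad u\in\mathbb F_q .
$$
It takes one value on the points $-1/\alpha_i$ and another elsewhere, as does the pad of [1, Construction 2]. Let $P_i$ be the law of $1+\alpha_iU$ for $U\sim P$, and put $\ell_i=P_i/Q_\delta$.

**Proposition 1.**

(a) $\mathrm{KL}(P_i\|Q_\delta)=D$ for every $i$.

(b) $D$ is continuous and strictly decreasing on $(0,1-1/q]$, and vanishes at $1-1/q$. As $\delta\to0$, $D\sim(1-1/N)\ln(1/\delta)$.

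(c) There is a constant $C_0$ such that, for $\delta\le\delta_0$, we have $b\le\ell_i\le1/b$ and $1\le\ln(1/b)\le C_0D$.

*Proof.* The average of the $N$ divergences is $D$ by the definition of $P$. They are equal, because the $P_i$ differ only by permutations of $\mathbb F_q^*$. This gives (a).

The function
$$
\Phi(\delta_1,\dots,\delta_N)=\sum_u\prod_iQ_{\delta_i}(1+\alpha_iu)^{1/N} \tag{2}
$$
is symmetric. It is concave, being a sum of geometric means of affine functions, and $\Phi(\delta,\dots,\delta)=e^{-D(\delta)}$. By the AM–GM inequality this value is at most one, with equality exactly at $\delta=1-1/q$. Strict monotonicity follows, and the asymptotic formula is read from (1).

For (c), both $P$ and $Q_\delta$ take values in $[b,1]$, and $b\le1/q\le1/3$. By (b), the ratio $\ln(1/b)/D$ is bounded on $(0,\delta_0]$. ∎

### C. Main Results

Our first result limits what any shuffled scheme can achieve.

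**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $\Delta_0$ such that the following holds for $\Delta_0\le\Delta\le n$ and $\delta\le\delta_0$. Every shuffled scheme of density at most $\delta$ has leakage at least
$$
(1-\varepsilon)\,hn\Delta D(\delta)-(h+1)\,n\ln n .
$$

*Proof.* See Appendix A. ∎

Each non-zero entry thus costs about $D(\delta)$, and each of the $h+1$ permutations saves at most about $n\ln n$. Theorem 2 matches this bound with a plain scheme when $\delta\gg\Delta/n$. Theorem 3 gives perfect privacy as soon as the saving exceeds the cost by a constant factor. Together they locate the threshold for perfect privacy at
$$
h\,\Delta\,D(\delta)=(h+1)\ln n . \tag{3}
$$

**Remark 1 (The i.i.d. model).** For $h=1$ and entries drawn i.i.d. from $Q_\rho$, the same proof shows that in a plain scheme some worker learns at least $\rho n^2D(\delta)-2\ln n!$. Take $N=3$ and the parameters of the illustration in [1, Sec. VIII]: $n=816$, $q=89$, $\rho=0.06$ and $\delta=0.15$. The two terms are about $66{,}950$ and $9{,}320$. For an i.i.d. input with these parameters, shuffling removes at most $14\%$ of the leakage.

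## V. Shuffled Sparse Secret Sharing

Let $F$ be the support of $\mathbf M$, a graph of maximum degree at most $2\Delta$. A *line* is the part of $F$ in one row or one column of one block. A line has at most $\Delta$ edges, and each edge lies in two lines. We condition the pad so that no line is unusually informative.

**Construction 1.** Fix $\beta\in(0,1/100]$.

1. Draw $U_e\sim P$ independently for $e\in F$. Condition on the event that, for every line $E$ and every $i$,
$$
\sum_{e\in E}\ln\ell_i(1+\alpha_iU_e)\le(1+\beta)\Delta D. \tag{4}
$$
2. Set $\mathbf R_e=\mathbf M_eU_e$ on $F$. Draw the other entries of $\mathbf R$ independently from $Q_\delta$.
3. Let $\pi$ consist of independent uniform permutations of the columns and of the rows of each block. Send $\pi(\mathbf M+\alpha_i\mathbf R)$ to worker $i$.

### A. Analysis of a Single Share

Fix an input and a worker. Let $\mu$ be the law of an $hn\times n$ matrix with i.i.d. $Q_\delta$ entries. Let $L$ be the likelihood ratio of the unshuffled share with respect to $\mu$. It depends only on the entries in $F$. For $H\subseteq F$, let $L_H$ be the likelihood ratio of the marginal on $H$.

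The shuffled share has a law $\lambda$ with likelihood ratio
$$
Z(\mathbf X)=\mathbb E_\pi L^\pi(\mathbf X),\qquad L^\pi(\mathbf X)=L(\pi^{-1}\mathbf X).
$$
Put
$$
\theta=(1+\beta)\frac{h\Delta D}{h+1},\qquad p=\lceil n^{2\beta}\rceil .
$$

**Lemma 1.** If $\Delta$ is large enough in terms of $\beta$, the event in Step 1 has positive probability. Moreover, for every $v_0\ge0$ and every $H\subseteq F$ whose components have $v_1,v_2,\dots$ vertices,
$$
\max L_H\le4^{v(H)}\prod_{j:\,v_j<v_0}b^{-v_j^2}\prod_{j:\,v_j\ge v_0}e^{\theta v_j}.
$$

*Proof.* See Appendix B. ∎

In a large component, each vertex contributes a factor of about $e^\theta$. A random permutation puts that vertex in a prescribed place with probability about $1/n$. The next lemma combines these two facts.

**Lemma 2.** For every $\beta$ and $\Lambda\ge1$ there are $\Delta_0,n_0$ such that the following holds if $\Delta\ge\Delta_0$, $n\ge n_0$ and $\theta\le\Lambda\ln n$. Put
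$$
\kappa=(h+1)n\big(\theta-(1-4\beta)\ln n\big)_++n^{9\beta}.
$$

(a) $\Delta\le2C_0\Lambda\ln n$ and $\delta\ge b\ge n^{-\beta/2}$.

(b) If $G$ is a set of positions of maximum degree at most $2\Delta p$, and $H=F\cap\pi^{-1}(G)$, then $\mathbb E_\pi\big[e^{v(H)}\max L_H\big]\le e^\kappa$.

(c) $\mathbb E_\mu Z^k\le e^{(k-1)\kappa}$ for all integers $1\le k\le p$.

*Proof.* See Appendix C. ∎

### B. Optimal Leakage

**Theorem 2.** For every $\varepsilon\in(0,1)$ there are $\Delta_0,n_0$ such that the following holds for $n\ge n_0$, $\Delta_0\le\Delta\le n$ and $\delta\le\delta_0$. Construction 1 with $\beta=\varepsilon/100$ is a plain scheme of density at most $\delta+\Delta/n$ and leakage at most
$$
\Big((1+\varepsilon)\,hn\Delta D(\delta)-(1-\varepsilon)(h+1)\,n\ln n\Big)_++n^\varepsilon .
$$

*Proof.* Outside $F$, the entries of a share have law $Q_\delta$. Since $|F|\le hn\Delta$, the density bound follows.

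For any input distribution, $I(\mathbf M;W_i)$ is at most the maximum of $\mathrm{KL}(\lambda\|\mu)$ over the inputs. If $\theta\le(4/\varepsilon)\ln n$, Jensen's inequality and Lemma 2 give
$$
\mathrm{KL}(\lambda\|\mu)\le\ln\mathbb E_\mu Z^2\le\kappa,
$$
which suffices.

Otherwise, write $T=hn\Delta D$, so that $(h+1)n\ln n<\varepsilon(1+\beta)T/4$. Lemma 1 with $H=F$ and $v_0=0$ gives, for $n\ge4$,
$$
\mathrm{KL}(\lambda\|\mu)\le(1+\beta)T+(h+1)n\ln4\le(1+\varepsilon)T-(h+1)n\ln n. \qquad ∎
$$

## VI. Perfectly Private Sparse Secret Sharing

Construction 1 can leak even below the threshold. For small $\delta$, the weight of a share already distinguishes the zero input from an input with $hn\Delta$ non-zero entries. We now remove all such leakage.

### A. Correcting Few Rows

The central step shows that a shuffled share becomes an i.i.d. matrix after few rows are changed.

**Proposition 2.** For every $\beta\in(0,1/100]$ there are $\Delta_0,n_0$ such that the following holds if $\Delta\ge\Delta_0$, $n\ge n_0$ and $\theta\le(1-4\beta)\ln n$. Put
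$$
r=\lceil n^{1-\beta}\rceil,\qquad \xi=\exp(-n^{4/3}).
$$
For every input and worker, there is a coupling of $\lambda$ and $\mu$ under which the two matrices differ in more than $2r$ rows with probability at most $2\xi$.

*Proof.* See Appendix D. ∎

In this regime there are only $\exp(O(n\ln^2n))$ inputs, which is far fewer than $1/\xi$. An error this small can be eliminated by an occasional decoy.

**Lemma 3.** Let $\nu_1,\dots,\nu_k$ be distributions on a finite set, each within total variation distance $\zeta$ of a distribution $\mu$, where $k^2\zeta\le1/2$. Given $a$ and $X\sim\nu_a$, one can output a list of one or two elements that contains $X$ and whose law does not depend on $a$. The list has two elements with probability at most $k^2\zeta$.

*Proof.* Let $m(x)=\min_a\nu_a(x)$ have total mass $1-\gamma$. Since $\mu-m\le\sum_a(\mu-\nu_a)_+$, we have $\gamma\le k\zeta$. If $\gamma=0$, output $X$.

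Otherwise write $\nu_a=(1-\gamma)\nu^\circ+\gamma\nu_a'$, where $\nu^\circ=m/(1-\gamma)$. Mark $X$ as *common* with probability $m(X)/\nu_a(X)$.

- If $X$ is not common, output $(X^\circ,X)$ with a fresh $X^\circ\sim\nu^\circ$.
- If $X$ is common, select at most one index $a'\ne a$, each with probability $\gamma/(1-\gamma)$. This is possible because $k\gamma\le1$. Output $(X,X')$ with a fresh $X'\sim\nu'_{a'}$, or $X$ alone if no index is selected.

Single elements occur with measure $(1-k\gamma)\nu^\circ$. Pairs occur with measure $\gamma\sum_{a'=1}^k\nu^\circ\otimes\nu'_{a'}$. Neither depends on $a$. ∎

### B. The Scheme

**Construction 2.**

1. Generate the shuffled shares $\mathbf Y_i'$ of Construction 1.
2. For each $i$, draw $\mathbf X_i$ given $\mathbf Y_i'$ from the coupling of Proposition 2. If they differ in more than $2r$ rows, reset $\mathbf X_i=\mathbf Y_i'$.
3. Let $J$ be the set of rows changed for at least one worker, so $|J|\le2Nr$. For each block, collect the rows of $\pi(\mathbf M)$ in that block that are indexed by $J$. Fill them up with zero rows to a matrix $\mathbf E$ with $2Nr$ rows. Form $\mathbf E+\alpha_i\mathbf R^*$, with a fresh uniform pad $\mathbf R^*$ for each block.
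4. For each $i$, apply Lemma 3 to $\mathbf X_i$, with one distribution for each input in $\mathcal M_\Delta$. To every matrix in the resulting list, append the $i$-th shares from Step 3, block by block. Send the list to worker $i$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there are $\Delta_0,n_0$ such that the following holds for $n\ge n_0$, $\Delta\ge\Delta_0$ and $\delta\le\delta_0$. If
$$
h\Delta D(\delta)\le(1-\varepsilon)(h+1)\ln n,
$$
then Construction 2 with $\beta=\varepsilon/100$ is a perfectly private shuffled scheme of density at most $(1+\varepsilon)\delta$. Its blocks have $n+O(n^{1-\beta})$ rows. Each worker receives a second task with probability at most $e^{-n}$.

*Proof.* We have $\theta\le(1+\beta)(1-\varepsilon)\ln n\le(1-4\beta)\ln n$, so Proposition 2 applies. For every input, the law of $\mathbf X_i$ is therefore within $2\xi$ of $\mu$. By Lemma 2(a),
$$
|\mathcal M_\Delta|\le(nq)^{hn\Delta}=\exp(O(n\ln^2n)).
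$$
Hence $2\xi|\mathcal M_\Delta|^2\le e^{-n}$ for large $n$, and Lemma 3 applies.

*Correctness.* The key names the task that contains $\mathbf X_i$. It takes the rows outside $J$ from $\mathbf X_i$ and the rows in $J$ from the appended part, and it undoes $\pi$. The result is $\mathbf M+\alpha_i\widehat{\mathbf R}$, where each row of $\widehat{\mathbf R}$ comes from $\mathbf R$ or from $\mathbf R^*$. Since $J$ and $\pi$ are common to all workers, so is $\widehat{\mathbf R}$.

*Privacy.* The law of the list produced by Lemma 3 does not depend on the input. Given the input and that list, the appended rows of worker $i$ are uniform. Thus $W_i$ has the same law for all inputs.

*Density.* The matrix $\mathbf X_i$, the appended rows and the second task contribute at most $\delta+2\xi$, $2Nr/n$ and $2e^{-n}$, respectively. As $\delta\ge n^{-\beta/2}$, their sum is at most $(1+\varepsilon)\delta$ for large $n$. ∎

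**Corollary 1.** Let $\delta^*$ be the infimum of the densities of perfectly private shuffled schemes for $\mathcal M_\Delta$. Let $n\to\infty$ and $\Delta\to\infty$.

1. If $\Delta=o(\ln n)$, then
$$
\ln\frac1{\delta^*}=(1+o(1))\,\frac{h+1}{h}\cdot\frac{N}{N-1}\cdot\frac{\ln n}{\Delta}.
$$
2. If $\Delta/\ln n\to a\in(0,\infty)$, then $\delta^*$ tends to the unique $\delta\in(0,1-1/q)$ with $haD(\delta)=h+1$.
3. If $\Delta/\ln n\to\infty$, then $\delta^*\to1-1/q$.

*Proof.* For the first two cases, choose densities with $D(\delta)=(1\pm2\varepsilon)(h+1)\ln n/(h\Delta)$. Apply Theorem 1 for the plus sign and Theorem 3 for the minus sign. Then let $\varepsilon\to0$ and use Proposition 1(b). In the third case, Theorem 1 excludes every fixed $\delta<1-1/q$, while a uniform pad attains $1-1/q$. ∎

For one matrix and two workers, the first case reads $\delta^*=n^{-(4+o(1))/\Delta}$. This is roughly the square of the density of a universal pattern.

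There is no conflict with [1, Lemma 1], which rules out sparse and perfectly private shares when the main node keeps no key. The keys alone could not hide the input either. They have $O(n\ln n)$ nats, while the input can have on the order of $\Delta n\ln n$.

## VII. Sparse and Private Matrix Multiplication

Let $h=2$ and $N\ge3$, and stack $\mathbf A$ and $\mathbf B^{\mathsf T}$. The three permutations in $\pi$ are then those of [1, Sec. VIII]. For each task, the worker multiplies the first block by the transpose of the second.

The common column permutation cancels in this product. The key selects the rows and columns that form
$$
(\mathbf A+\alpha_i\mathbf R_{\mathbf A})(\mathbf B+\alpha_i\mathbf R_{\mathbf B}),
$$
where $\mathbf R_{\mathbf A}$ and $\mathbf R_{\mathbf B}^{\mathsf T}$ are the blocks of the pad. This is a quadratic polynomial in $\alpha_i$ with constant term $\mathbf{AB}$. Any three workers therefore suffice, and $N-3$ stragglers are tolerated, as in [1].

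For $n$ and $\Delta$ large enough, Theorem 3 hides the pair $(\mathbf A,\mathbf B)$ perfectly at density $(1+\varepsilon)\delta$ whenever
$$
\Delta D(\delta)\le(1-\varepsilon)\tfrac32\ln n .
$$
The two matrices may be arbitrarily correlated with each other. By Theorem 1, the constant $3/2$ is optimal among shuffled schemes.

## VIII. Conclusion

We determined how far secret row and column permutations improve sparse shares of the form $\mathbf M+\alpha_i\mathbf R$ against non-colluding workers. For large $\Delta$ and $\delta\gg\Delta/n$, they reduce the optimal leakage by their entropy, to first order. Below the threshold (3), correcting few rows and adding a rare decoy gives perfect privacy.

The results are asymptotic, and we did not optimize $\Delta_0$ or $n_0$. They describe the limit of the method and do not give a practical speedup, since matrices with $\Delta=O(\ln n)$ are also cheap to multiply locally. We do not know whether Construction 2 can be sampled efficiently, whether a plain scheme can be perfectly private up to the same threshold, or what the threshold is under collusion.

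## Appendix

### A. Proof of Theorem 1

*The input.* Put $\eta=\varepsilon/4$ and $\rho=(1-\eta)\Delta/n$. Let $\mathbf M^\circ$ have i.i.d. $Q_\rho$ entries, and let $\mathbf M$ be $\mathbf M^\circ$ conditioned on lying in $\mathcal M_\Delta$.

By Markov's inequality, each of the $2hn$ weight constraints holds with probability at least $\eta$. They are decreasing events of the support, hence positively correlated [15]. Therefore
$$
\Pr(\mathbf M^\circ\in\mathcal M_\Delta)\ge\eta^{2hn}. \tag{5}
$$
By (5) and the Chernoff bound, $\mathrm{nnz}(\mathbf M)<(1-\eta)^2hn\Delta$ has probability at most $\eta^{-2hn}\exp(-\eta^2(1-\eta)hn\Delta/2)$. This is at most $\eta$ for large $\Delta_0$. Thus
$$
\bar m:=\mathbb E\,\mathrm{nnz}(\mathbf M)\ge(1-3\eta)hn\Delta .
$$

*Leakage without keys.* Let $\delta_i=\mathbb E\,\mathrm{nnz}(\mathbf Y_i)/(hn^2)$, so $\delta_i\le\delta$. Define the distribution
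$$
\widetilde P(u)=\frac1{\bar m}\sum_e\Pr(\mathbf M_e\ne0,\ \mathbf R_e=u\mathbf M_e).
$$
Let $\widetilde P_i$ be its image under $u\mapsto1+\alpha_iu$. The support of $\widetilde P_i$ lies in that of $Q_{\delta_i}$. Put $g=\widetilde P_i/Q_{\delta_i}$, with $0/0=0$, and
$$
f(\mathbf M,\mathbf Y)=\prod_{e:\,\mathbf M_e\ne0}g(\mathbf Y_e/\mathbf M_e).
$$
Let $\mathbf M'$ be an independent copy of $\mathbf M$. The variational formula for divergence, applied for each value of $\mathbf Y_i$, gives
$$
I(\mathbf M;\mathbf Y_i)\ge\mathbb E\ln f(\mathbf M,\mathbf Y_i)-\mathbb E_{\mathbf Y_i}\ln\mathbb E_{\mathbf M'}f(\mathbf M',\mathbf Y_i).
$$
The first term equals $\bar m\,\mathrm{KL}(\widetilde P_i\|Q_{\delta_i})$.

For the second, let $\bar g(y)$ be the average of $g(y/a)$ over $a\in\mathbb F_q^*$. By (5),
$$
\mathbb E_{\mathbf M'}f(\mathbf M',\mathbf Y)\le\eta^{-2hn}\prod_e\big(1-\rho+\rho\bar g(\mathbf Y_e)\big)\le\eta^{-2hn}\exp\Big(\rho\sum_e(\bar g(\mathbf Y_e)-1)\Big).
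$$
The value $\bar g(y)$ depends only on whether $y=0$, and its mean under $Q_{\delta_i}$ is one. The last sum therefore has mean zero for $\mathbf Y=\mathbf Y_i$. We obtain
$$
I(\mathbf M;\mathbf Y_i)\ge\bar m\,\mathrm{KL}(\widetilde P_i\|Q_{\delta_i})-2hn\ln(1/\eta).
$$
By the log-sum inequality, the concavity and symmetry of (2), and Proposition 1(b),
$$
\frac1N\sum_i\mathrm{KL}(\widetilde P_i\|Q_{\delta_i})\ge-\ln\Phi(\delta_1,\dots,\delta_N)\ge D\Big(\frac1N\sum_i\delta_i\Big)\ge D(\delta).
$$

*The keys.* A key takes at most $2\,n!\,(2n)^{hn}$ values, and $(W_i,K_i)$ determines $\mathbf Y_i$. Hence
$$
I(\mathbf M;W_i)\ge I(\mathbf M;\mathbf Y_i)-(h+1)n\ln n-3n .
$$
Since $D\ge1/C_0$, we have $2hn\ln(1/\eta)+3n\le\eta hn\Delta D$ for large $\Delta_0$. Averaging over $i$ proves the theorem.

For Remark 1, omit the conditioning. Then $\bar m=\rho n^2$, the factor $\eta^{-2hn}$ disappears, and a key takes at most $n!^2$ values. ∎

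### B. Proof of Lemma 1

We use the following form of the local lemma [16]. Consider bad events determined by independent variables. Suppose each shares variables with at most $d$ others and has probability at most $x(1-x)^d$, where $0<x<1$. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any event by at most $(1-x)^{-t}$, where $t$ is the number of bad events that share variables with it.

Call a line bad if it violates (4) for some $i$. By Proposition 1, each summand in (4) has mean $D$ and absolute value at most $C_0D$. By Hoeffding's inequality, a line is bad with probability at most $N\exp(-\beta^2\Delta/(2C_0^2))$. For large $\Delta$, this is at most $1/(4\Delta)$. The local lemma applies with $d=\Delta$ and $x=1/(2\Delta)$, because $(1-x)^\Delta\ge1/2$.

Call a component of $H$ large if it has at least $v_0$ vertices, and small otherwise. Suppose the large components together have $c$ columns and $r_a$ rows in block $a$. In block $a$, choose the lines of these $r_a$ rows or the lines of these $c$ columns, whichever are fewer.

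The chosen lines are disjoint, cover the large components, and contain no edge of a small component. Their number is
$$
\sum_{a=1}^h\min\{r_a,c\}\le\sum_{a=1}^h\frac{hr_a+c}{h+1}=\frac h{h+1}\sum_{j:\,v_j\ge v_0}v_j .
$$

Let $S$ consist of the chosen lines and the edges of the small components. Then $H\subseteq S$ and $|S|\le\Delta v(H)$. At most $2\Delta v(H)$ lines meet $S$. Conditioning therefore multiplies the probability of an assignment on $S$ by at most $4^{v(H)}$.

Before conditioning, the likelihood ratio of share entries $(y_e)_{e\in S}$ is $\prod_{e\in S}\ell_i(y_e/\mathbf M_e)$. For an assignment that survives the conditioning, each chosen line contributes at most $e^{(1+\beta)\Delta D}$ to this product. A small component with $v_j$ vertices contributes at most $b^{-v_j^2}$. This proves the stated bound for $L_S$. Since $L_H$ is an average of $L_S$, it obeys the same bound. ∎

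### C. Proof of Lemma 2

Put $v_0=\lceil2/\beta\rceil$.

(a) We have $\Delta D\le2\theta\le2\Lambda\ln n$. Proposition 1(c) gives $\Delta\le2C_0\Lambda\ln n$ and $\ln(1/b)\le2C_0\Lambda\ln n/\Delta$. For large $\Delta_0$, it follows that
$$
b^{-v_0}\le n^\beta, \tag{6}
$$
which implies (a).

(b) Put $d=2\Delta p$ and $x=(\theta-(1-4\beta)\ln n)_+$. Define
$$
\psi(v)=\begin{cases}(4e)^v\,b^{-v^2},&v<v_0,\\ (4e)^v\,n^{(1-4\beta)v},&v\ge v_0.\end{cases}
$$
By Lemma 1,
$$
e^{v(H)}\max L_H\le e^{(h+1)nx}\prod_j\psi(v_j).
$$
Each component of $H$ has a spanning tree. Hence
$$
\prod_j\psi(v_j)\le\sum_{\mathcal F}\prod_{T\in\mathcal F}\psi(v(T))\,\mathbb 1[\pi(T)\subseteq G],
$$
where $\mathcal F$ ranges over all sets of vertex-disjoint subtrees of $F$ with at least one edge each, including the empty set.

A tree with $v$ vertices has at most $nd^{\,v}$ placements in $G$ that $\pi$ could produce. The probability that $\pi$ takes prescribed values on $w$ vertices is at most $(e/n)^w$. This follows from $n!/(n-j)!\ge(n/e)^j$, applied to each of its $h+1$ permutations. So the expected contribution of $\mathcal F$ is at most $\prod_{T\in\mathcal F}n\,\psi(v(T))(ed/n)^{v(T)}$.

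A subtree with $v$ vertices is traced by a walk of length $2(v-1)$. Thus $F$ has at most $3n(2\Delta)^{2v}$ such subtrees. Dropping the disjointness condition and using $1+y\le e^y$, we get
$$
\ln\mathbb E_\pi\prod_j\psi(v_j)\le3n^2\sum_{v\ge2}\psi(v)\Big(\frac{4e\Delta^2d}{n}\Big)^v .
$$
By (a), $16e^2\Delta^2d\le n^{3\beta}$ for large $n$. For $v<v_0$, the summand is at most $n^{-(1-4\beta)v}$ by (6). For $v\ge v_0$, it is at most $n^{-\beta v}$. The right side is therefore at most $6n^{8\beta}+6\le n^{9\beta}$, which proves (b).

(c) For independent $\pi_1,\dots,\pi_k$,
$$
\mathbb E_\mu Z^k=\mathbb E_{\pi_1,\dots,\pi_k}\mathbb E_\mu\prod_{j=1}^kL^{\pi_j}.
$$
Let $G=\bigcup_{j<k}\pi_j(F)$, which has maximum degree at most $2\Delta p$. Only the last factor depends on entries outside $G$. Integrating these entries out leaves a factor of at most $\max L_H$, where $H=F\cap\pi_k^{-1}(G)$. Averaging over $\pi_k$ and using (b) gives $\mathbb E_\mu Z^k\le e^\kappa\,\mathbb E_\mu Z^{k-1}$. Since $\mathbb E_\mu Z=1$, the claim follows. ∎

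### D. Proof of Proposition 2

We use three known results on finite spaces. In the first two, $\mu$ is any product measure.

- *Talagrand's inequality* [17]. Suppose that for each $x\in\mathcal S$ there are weights $w_e\ge0$ with $\sum_ew_e^2\le1$ such that $\sum_ew_e\mathbb 1[x_e\ne y_e]\ge t$ for all $y\in\mathcal T$. Then $\mu(\mathcal S)\mu(\mathcal T)\le e^{-t^2/4}$.
- *The Loomis–Whitney inequality* [18]. Partition the coordinates into $k\ge2$ groups. Let $\mathcal S_j$ be the set of points that agree with a member of $\mathcal S$ outside group $j$. Then $\mu(\mathcal S)^{k-1}\le\prod_j\mu(\mathcal S_j)$.
- *Strassen's theorem* [19]. Fix a relation. Suppose $\lambda(\mathcal S)+\mu(\mathcal T)\le1+\zeta$ whenever no member of $\mathcal S$ is related to a member of $\mathcal T$. Then some coupling of $\lambda$ and $\mu$ gives a related pair with probability at least $1-\zeta$.

Lemma 2 applies with $\kappa=n^{9\beta}$. By Hölder's inequality and Lemma 2(c), every set $\mathcal S$ satisfies
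$$
\lambda(\mathcal S)\le e^\kappa\mu(\mathcal S)^{1-1/p}. \tag{7}
$$
Steps 1–3 establish a comparison in the opposite direction. Step 4 combines the two.

**Step 1: Matrices with a spread-out posterior.** For $\mathbf X$ with $Z(\mathbf X)>0$, consider the posterior of $\pi$, whose weights are proportional to $L^\pi(\mathbf X)$. Let $w_e(\mathbf X)$ be the posterior probability that $e\in\pi(F)$.

Then $\|w\|^2=\sum_ew_e^2$ is the mean of $|\pi(F)\cap\pi'(F)|$ for two independent posterior samples. This intersection has at most $\Delta$ times as many edges as vertices. Jensen's inequality gives
$$
\mathbb E_\mu\big[Z^2e^{\|w\|^2/\Delta}\big]\le\mathbb E_{\pi,\pi'}\Big[e^{v(\pi(F)\cap\pi'(F))}\,\mathbb E_\mu[L^\pi L^{\pi'}]\Big]\le e^\kappa .
$$
The last step uses $\mathbb E_\mu[L^\pi L^{\pi'}]\le\max L_H$ and Lemma 2(b) with $G=\pi'(F)$.

Define
$$
\mathcal U=\{Z\ge1/2,\ \|w\|^2\le\Delta(\kappa+3)\}.
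$$
The event $Z<1/2$ has $\lambda$-probability at most $1/2$. Where $Z\ge1/2$ we have $Z\le2Z^2$, so the rest of the complement of $\mathcal U$ has $\lambda$-probability at most $2e^{-3}$. Hence $\lambda(\mathcal U)\ge1/4$. By the Cauchy–Schwarz inequality,
$$
\mu(\mathcal U)\ge e^{-\kappa}/16. \tag{8}
$$

**Step 2: Almost every matrix is nearly explained by the input.** Put $s=\lceil n^{3/4}\rceil$. Let $\widehat L^\pi(\mathbf X)$ be the maximum of $L^\pi$ over the matrices that differ from $\mathbf X$ in at most $s$ entries. Define the exceptional set
$$
\mathcal B=\{\mathbf X:\mathbb E_\pi\widehat L^\pi(\mathbf X)<1/4\}.
$$
We claim that, for all $\mathbf X^\circ\in\mathcal U$ and $\mathbf X\in\mathcal B$,
$$
\sum_ew_e(\mathbf X^\circ)\,\mathbb 1[\mathbf X_e\ne\mathbf X_e^\circ]\ge s/2. \tag{9}
$$
Suppose not. By Markov's inequality, with posterior probability at least $1/2$ at $\mathbf X^\circ$, the two matrices differ in at most $s$ positions of $\pi(F)$. For each such $\pi$, changing these positions shows that $\widehat L^\pi(\mathbf X)\ge L^\pi(\mathbf X^\circ)$. Then $\mathbb E_\pi\widehat L^\pi(\mathbf X)\ge Z(\mathbf X^\circ)/2\ge1/4$, a contradiction.

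Apply Talagrand's inequality with the entries as coordinates and the weights $w_e/\sqrt{\Delta(\kappa+3)}$. By (8) and (9),
$$
\mu(\mathcal B)\le16\exp\Big(\kappa-\frac{s^2}{16\Delta(\kappa+3)}\Big)\le\xi
$$
for large $n$. Here we used $s^2\ge n^{3/2}$, $\kappa\le n^{0.09}$ and $\Delta=O(\ln n)$.

**Step 3: The reverse comparison.** Fix a set $\mathcal T$ and a value of $\pi$. Map each $\mathbf X\in\mathcal T$ to a matrix $\widetilde{\mathbf X}\in\mathcal T^{+s}$ that attains $\widehat L^\pi(\mathbf X)$. We have $\mu(\mathbf X)\le b^{-s}\mu(\widetilde{\mathbf X})$, and each $\widetilde{\mathbf X}$ has at most $(2n^2q)^s$ preimages. Since $2n^2q/b\le n^3$ for large $n$,
$$
\sum_{\mathbf X\in\mathcal T}\mu(\mathbf X)\widehat L^\pi(\mathbf X)\le n^{3s}\sum_{\widetilde{\mathbf X}\in\mathcal T^{+s}}\mu(\widetilde{\mathbf X})L^\pi(\widetilde{\mathbf X}).
$$
Averaging over $\pi$ and using Step 2 gives
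$$
\lambda(\mathcal T^{+s})\ge\tfrac14\,n^{-3s}\big(\mu(\mathcal T)-\xi\big). \tag{10}
$$

**Step 4: The coupling.** Let $\mathcal S,\mathcal T$ be non-empty sets such that each member of $\mathcal S$ differs from each member of $\mathcal T$ in more than $2r$ rows. By Strassen's theorem, it suffices to prove
$$
\lambda(\mathcal S)+\mu(\mathcal T)\le1+2\xi. \tag{11}
$$

Partition the rows into at most $3n^\beta$ groups of size at most $r$. The Loomis–Whitney inequality shows that every set $\mathcal V$ satisfies
$$
\mu(\mathcal V^{+r})\ge\mu(\mathcal V)^{1-1/(3n^\beta)}. \tag{12}
$$
Next, apply Talagrand's inequality with the rows as coordinates and equal weights. It gives $\mu(\mathcal S)\mu(\mathcal T)\le e^{-r^2/(hn)}\le e^{-2u}$, where $u=n^{1-2\beta}/4$. So one of the two sets has measure at most $e^{-u}$.

*Case $\mu(\mathcal S)\le e^{-u}$.* For large $n$,
$$
\Big(\frac1{3n^\beta}-\frac1p\Big)u\ge\frac{n^{1-3\beta}}{16}\ge\kappa .
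$$
By (7) and (12),
$$
\lambda(\mathcal S)\le\mu(\mathcal S)^{1-1/(3n^\beta)}\le\mu(\mathcal S^{+r})\le1-\mu(\mathcal T),
$$
which gives (11).

*Case $\mu(\mathcal T)\le e^{-u}$.* If $\mu(\mathcal T)\le2\xi$, then (11) is immediate. Otherwise, apply (10) to $\mathcal T^{+r}$ and then use (12):
$$
\lambda\big(\mathcal T^{+(r+s)}\big)\ge\tfrac18\,n^{-3s}\mu(\mathcal T^{+r})\ge\tfrac18\exp\Big(\frac{n^{1-3\beta}}{12}-3s\ln n\Big)\mu(\mathcal T)\ge\mu(\mathcal T).
$$
The last inequality holds for large $n$ because $1-3\beta>3/4$. Since $s\le r$, the set $\mathcal T^{+(r+s)}$ is disjoint from $\mathcal S$, and (11) follows. ∎
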